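# The Depth of Spectrally Normalized Networks: Nonnegative Factorization and the Price of a Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how deep a spectrally normalized network of unlimited width must be to approximate every 1-Lipschitz map on the unit ball of $\mathbb R^d$. On a finite dataset, we relate the required depth to a convex quantity: a nonnegative factorization norm of the matrix that records how much each squared distance has to shrink.

This reformulation yields the trade-off between the depth, the accuracy $\varepsilon$ and the certified Lipschitz constant $\kappa$. For $d$ above an absolute constant, and up to a factor polynomial in $d/\varepsilon$, the required depth is
$$\Big(1+\frac1{\kappa^2-1+\varepsilon}\Big)^{\Theta(d)}.$$
ReLU and MaxMin networks attain the upper bound, and the lower bound holds for arbitrary 1-Lipschitz componentwise activations. An exact certificate therefore costs depth $\varepsilon^{-\Theta(d)}$, and the best constant at depth $L\ge\mathrm{poly}(d/\varepsilon)$ is of order $\sqrt{1+d/\log L}$. At depth $e^{o(d)}$, the worst-case error of certifiably 1-Lipschitz networks is asymptotically that of affine functions.

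## 1 Introduction

A standard way to guarantee that a network is Lipschitz is to bound the spectral norm of each weight matrix. This is used to certify robustness and to build critics for Wasserstein distances. The guarantee is conservative, and it is natural to ask what it costs.

Anil, Lucas and Grosse [1] asked whether such networks can approximate all 1-Lipschitz functions. They also observed that accuracy deteriorates with the dimension and improves with depth. Universality was recently proved by Goujon [2] for ReLU networks, without a bound on their size, and by Murari, Furuya and Schönlieb [3] for several architectures. For fixed $d$, the latter obtain depth $O(\varepsilon^{-(d+2)})$ for MaxMin and residual networks. We quote this rate from the preprint [4], which also studies depth under this constraint and whose own bounds we have not compared with ours.

If a network only has to be 1-Lipschitz, without a layerwise certificate, one hidden layer is enough [5]. This raises two questions. Is the enormous depth of the certified constructions necessary, or can width replace it? And how much depth is saved by accepting a larger certified constant? Counting parameters answers neither, since the width is unlimited.

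### 1.1 Contributions

We answer both questions up to constants in the exponent, in three steps.

1. We show that a depth-$L$ network gives a nonnegative factorization of a *slack matrix*, with norm about $L$. Conversely, a factorization of small norm can be turned into a network of small depth.
2. We factorize the slack matrix of an arbitrary Lipschitz map, for every value of the certified constant. For MaxMin networks with $\kappa=1$, this gives depth $\varepsilon^{-d/2-5}$ up to logarithms, which improves on [3] for $d\ge7$.
3. We construct datasets for which no factorization of small norm exists. They give matching lower bounds from $\kappa=1$ to $\kappa$ of order $\sqrt{d/\log d}$.

## 2 Setup

We write $|\cdot|$ for the Euclidean norm, $B^d$ for the closed unit ball, $t^\pm=\max(\pm t,0)$, $J$ for the all-ones matrix and $\odot$ for the entrywise product. The letters $c,C$ denote positive absolute constants that may change between occurrences.

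A *normalized network* of depth $L$ is a map
$$g=A_L\circ\sigma_L\circ A_{L-1}\circ\dots\circ\sigma_1\circ A_0,$$
where each $A_\ell$ is affine with linear part of spectral norm at most one. Biases are free, and widths are finite but arbitrary. For $\sigma\in\{\mathrm{ReLU},\mathrm{abs}\}$, let $\mathcal N^\sigma_L$ be the class of networks of depth at most $L$ that apply $\sigma$ entrywise. In the larger class $\mathcal N_L^*$, every neuron may have its own 1-Lipschitz activation $\mathbb R\to\mathbb R$. This includes the spline networks of [6].

Two other architectures lie between $\mathcal N_L^{\mathrm{abs}}$ and $\mathcal N_L^*$, so all our bounds apply to them.

- **MaxMin** sorts pairs of coordinates. Up to orthogonal maps it is $(t,t')\mapsto(t,|t'|)$.
- **Residual networks** alternate normalized affine maps with blocks $z\mapsto z-\tau W^T\mathrm{ReLU}(Wz+b)$, where $\|W\|\le1$ and $0\le\tau\le2$. The choice $W=-I$, $b=0$, $\tau=2$ gives abs. In general the block equals $U^T\phi(Uz)$, where the isometry $U$ stacks $W$ and $(I-W^TW)^{1/2}$, and each component of $\phi$ is $t-\tau(t+b_k)^+$ or $t$.

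### 2.1 Certified Constant and Required Depth

A network with *certified constant* $\kappa$ is a map $\kappa g$ with $g$ normalized. By rescaling layers, this is the same as bounding the product of the spectral norms by $\kappa$.

Fix any output dimension $m\ge1$. Let $\mathrm{Depth}_\sigma(d,\kappa,\varepsilon)$ be the smallest $L$ such that, for every 1-Lipschitz $f:B^d\to\mathbb R^m$, some $g\in\mathcal N_L^\sigma$ satisfies $\sup_{B^d}|f-\kappa g|\le\varepsilon$. Define $\mathrm{Depth}_*$ in the same way.

**Theorem 1.** *There are absolute constants $c,C,d_0$ with the following property. Let $d\ge d_0$, $\kappa\ge1$, $0<\varepsilon\le\frac12$ and $s=\kappa^2-1+\varepsilon$. For $\sigma\in\{\mathrm{ReLU},\mathrm{abs}\}$,*
$$\frac1d\Big(1+\frac1s\Big)^{cd}-1\ \le\ \mathrm{Depth}_*(d,\kappa,\varepsilon)\ \le\ \mathrm{Depth}_\sigma(d,\kappa,\varepsilon)\ \le\ \Big(\frac{2d}\varepsilon\Big)^{C}\Big(1+\frac1s\Big)^{20d}.$$
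*The upper bound holds for all $d\ge1$. Moreover, $\mathrm{Depth}_{\mathrm{abs}}(d,1,\varepsilon)=O_d\big(\varepsilon^{-d/2-5}\log^3(1/\varepsilon)\big)$.*

## 3 A Reformulation of Depth: Factorizing the Slack Matrix

Take $N\ge2$ inputs $x_i\in B^d$ and outputs $y_i\in\mathbb R^m$. Let $D_X$ and $D_Y$ be their matrices of squared distances. The *slack matrix* is
$$\Delta=D_X-D_Y.$$
The data are 1-Lipschitz exactly when $\Delta$ is entrywise nonnegative. Depth depends on the cost of writing $\Delta$ as a sum of nonnegative rank-one terms.

**Definition 2.** For a nonnegative matrix $S$, let $\gamma_+(S)$ be the smallest $\Gamma$ such that $S=\sum_ka_kb_k^T$ for finitely many nonnegative vectors satisfying
$$\sum_ka_k(i)^2\le\Gamma,\qquad\sum_kb_k(j)^2\le\Gamma\qquad\text{for all }i,j.$$

Equivalently, $S$ is the off-diagonal block of a completely positive matrix with diagonal at most $\Gamma$. Thus $\gamma_+$ is a nonnegative version of the $\gamma_2$ norm, close to the nonnegative nuclear norm of [7]. It plays the role for depth that nonnegative rank plays for the size of linear programs in Yannakakis' theorem [8].

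### 3.1 From networks to factorizations

**Proposition 3.** *If $y_i=g(x_i)$ for some $g\in\mathcal N_L^*$, then $\gamma_+(\Delta)\le C(L+1)\sqrt{\log N}$.*

The slack is the sum of the losses of squared distance in the successive layers. For a neuron with activation abs, the loss is already factorized:
$$(t-t')^2-(|t|-|t'|)^2=4\,(t^+t'^-+t^-t'^+).\tag{1}$$
The spectral constraint bounds the total squared size of these factors in a layer, however many neurons it has.

### 3.2 From factorizations to networks

**Proposition 4.** *Suppose that the inputs have pairwise distances at least $\delta>0$ and that $\Delta\ge0$ entrywise. For $0<\theta<1$, set*
$$A=\frac{C\log^2N}{\theta\,\delta^4}\,\gamma_+(\Delta).$$
*There is a normalized network with $g(x_i)=\sqrt{1-\theta}\,y_i$ for all $i$, of depth at most $3+A$ for abs and at most $3+A^2$ for ReLU.*

The proof uses the description of a layer by its pair of covariances before and after the activation, from Jacot, Golikov, Hongler and Gabriel [9]. We also take from that work the recovery of weights by pseudo-inverses and the link between ReLU covariances and completely positive matrices.

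Two layers convert a fraction $\theta$ of the input into a small copy of the factors of $\Delta$. Each later layer folds this copy, which lowers the squared distances by a small multiple of $\Delta$. An isometry then restores the copy and charges the loss to the main part of the representation. That part moves from inputs to outputs along the classical leapfrog path (see [10]).

## 4 The Depth Needed for Universal Approximation

### 4.1 Factorizing the Slack of a Lipschitz Map

**Proposition 5.** *Suppose that the inputs have pairwise distances at least $\delta>0$ and that $\Delta\ge0$ entrywise. Let $T=8\delta^{-2}\log N$. For every $s>0$,*
$$\gamma_+\Big(D_X-\frac{D_Y}{1+s}\Big)\le Cd\,(1+\log T)\cdot20^{d/\max(1,s)}\cdot\max(1,1/s)^{d/2}.$$
*The product of the last two factors is at most $(1+1/s)^{5d}$.*

The idea is to certify the Lipschitz inequality for a pair of points through a third point near their midpoint. The third point is drawn using positive Gaussian features, at all scales simultaneously. Locating it more precisely gives a tighter certificate and a more expensive factorization.

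Applying Propositions 4 and 5 on a net of the ball gives the upper bounds of Theorem 1.

### 4.2 Tightness of the Exponent

For two families $(x_i)_{i\le N}$ and $(x'_j)_{j\le N}$ and a scalar function $g$, define
$$\mathrm{gap}(g)=\frac1N\sum_ig(x_i)-\frac1N\sum_jg(x'_j).$$
If the families are at distance at least $r$ from each other, some 1-Lipschitz function has gap $r$. Networks can fall far short of this. Our first example handles large certified constants.

**Proposition 6.** *For each $\alpha\in(0,1)$ and all $d\ge d_0(\alpha)$, there are two families in $B^d$, at distance at least $\sqrt{2-2\alpha}$, such that for every $L$ and every scalar $g\in\mathcal N_L^*$,*
$$\mathrm{gap}(g)^2\le C_\alpha\,\frac{\log(d(L+1))}{d}.$$

The second handles high accuracy.

**Proposition 7.** *There are absolute constants $h_0\in(0,1)$ and $d_0$ with the following property. For $0<h\le h_0$ and $d\ge d_0$, there are two families in $B^d$, at distance at least $\sqrt{2+2h}$, such that for every $L$ and every scalar $g\in\mathcal N_L^*$,*
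$$\mathrm{gap}(g)^2\le2+(L+1)\,h^{d/2000}.$$

In both cases we sample from two distributions that can be coupled at a shorter distance. The samples contain no pair that close, but a factorization of small norm cannot detect this.

We prove this with the duality argument behind the dense model theorem [11, 12]. Testing a factorization against an almost nonnegative functional follows work on linear programming lower bounds [13]. The operator used for Proposition 7 is the spherical Radon transform, which was used in communication lower bounds in [14].

### 4.3 Consequences

**Corollary 8.** *Let $d\ge d_0$, $0<\varepsilon\le\frac12$ and $L\ge(2d/\varepsilon)^{C}$, for a large enough absolute constant $C$. For each of our network classes, the infimum of the $\kappa\ge1$ with $\mathrm{Depth}(d,\kappa,\varepsilon)\le L$ is within absolute constant factors of*
$$\sqrt{1+d/\log L}.$$

The same factor appears in the two applications mentioned in the introduction. The empirical measures of Proposition 6 are at constant Wasserstein distance, yet a normalized critic of polynomial depth reports $O(\sqrt{\log d/d})$. Viewed as two classes, the families can be classified with constant robust radius. The margin of such a network certifies only a radius $O(\sqrt{\log d/d})$ on all points at once.

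**Corollary 9.** *Let $E(d,L)=\sup_f\inf_{g\in\mathcal N_L^*}\sup_{B^d}|f-g|$, where $f$ ranges over scalar 1-Lipschitz functions. Then $E(d,0)\le1/\sqrt2$, and $E(d,L_d)\to1/\sqrt2$ whenever $\log(L_d+1)=o(d)$.*

### 4.4 Conclusion

The depth of a spectrally normalized network is governed by a nonnegative factorization of its slack matrix. This gives the dependence of the required depth on dimension, accuracy and certified constant, and shows that width cannot replace depth.

The constants in our upper and lower exponents differ, and we have not optimized the polynomial prefactor. The lower bounds concern worst-case targets, so structured targets may need far fewer layers.

# Appendix

Appendix A collects properties of $\gamma_+$. Appendix B proves Propositions 3 and 4, Appendix C proves Proposition 5, and Appendix D proves Propositions 6 and 7. Appendix E derives Theorem 1 and its corollaries.

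## A Properties of the Factorization Norm

The completely positive matrices, that is, the finite sums of matrices $vv^T$ with $v\ge0$, form a closed convex cone. Hence the minimum in Definition 2 is attained and $\gamma_+$ is lower semicontinuous. We use four rules.

**(G1)** $\gamma_+$ is positively homogeneous, subadditive and invariant under transposition. It does not increase on passing to a submatrix.

**(G2)** If $S_{ij}=\mathbb E[a_ib_j]$ for nonnegative random variables, then $\gamma_+(S)\le\max_i\|a_i\|_{L^2}\max_j\|b_j\|_{L^2}$. In particular, $\gamma_+(S)\le\sqrt N\max_{ij}S_{ij}$ for an $N\times N$ matrix.

**(G3)** $\gamma_+(S\odot S')\le\gamma_+(S)\gamma_+(S')$.

**(G4)** Let $S=\int\mathrm{diag}(a_u)S_u\mathrm{diag}(b_u)\,du$ and $\gamma_+(S_u)\le\Gamma_u$, with all terms nonnegative and continuous in $u$. Then $\gamma_+(S)$ is at most the largest of the numbers $\int a_u(i)^2\Gamma_u\,du$ and $\int b_u(j)^2\Gamma_u\,du$.

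Rule (G1) follows by concatenating or restricting factors, and (G3) by multiplying them entrywise. For (G2), rescale $a$ and $b$ to balance the two maxima, and note that the second moment matrix of $(a,b)$ is completely positive. Its special case uses a uniform index $k$, with $a_i=N\mathbf 1[k=i]$ and $b_j=S_{kj}$. Rule (G4) holds for finite sums by concatenation, and for integrals by Riemann sums and lower semicontinuity.

The next lemma uses repeated folding, as in [15].

**Lemma 10.** *If vectors $p_i,q_j$ in a Hilbert space have norm at most $R$, then $\gamma_+\big((|p_i-q_j|^2)_{ij}\big)\le8R^2$.*

*Proof.* By (G1) it suffices to treat the squared distances within a single finite family $(z_i)$. Let $w$ be a standard Gaussian vector in its span and let $t_i=\langle w,z_i\rangle$. By (1),
$$|z_i-z_j|^2=4\,\mathbb E[t_i^+t_j^-+t_i^-t_j^+]+\mathbb E(|t_i|-|t_j|)^2.$$
The first term has factors $2(t_i^+,t_i^-)$ and $2(t_j^-,t_j^+)$, so its $\gamma_+$ is at most $4R^2$.

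The second term is the squared distance matrix of the points $z_i'=|t_i|-\frac23R$ in $L^2$. We have
$$\|z'_i\|^2=|z_i|^2-\tfrac43\sqrt{2/\pi}\,R|z_i|+\tfrac49R^2\le R^2/2,$$
because this expression is convex in $|z_i|$ and the bound holds at $0$ and at $R$. Now iterate. The remainder tends to zero, so the total is at most $4R^2\sum_{k\ge0}2^{-k}$. ∎

## B Proof of the Reformulation

### B.1 Proof of Proposition 3

In each layer, subtract the representation of the input $0$. All representations of the data then have norm at most one, and all activations vanish at zero. The matrix $\Delta$ is the sum of the losses of squared distance over at most $L+1$ affine maps and $L$ activation layers.

An affine map with linear part $W$ loses the squared distances of the points $(I-W^TW)^{1/2}z_i$. By Lemma 10 this loss has $\gamma_+\le8$.

Consider an activation layer with preactivations $t_{ki}$, so that $\sum_kt_{ki}^2\le1$. For one neuron with activation $\phi$, the functions $P=\mathrm{id}+\phi$ and $Q=\mathrm{id}-\phi$ are nondecreasing and vanish at zero. The neuron loses
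$$e(t,t')=(t-t')^2-(\phi(t)-\phi(t'))^2=(P(t)-P(t'))(Q(t)-Q(t')).$$
Since $P^+Q^-=P^-Q^+=0$ pointwise,
$$\begin{aligned}e(t,t')={}&e(t^+,t'^+)+e(-t^-,-t'^-)\\&+P^+(t)Q^-(t')+Q^-(t)P^+(t')+P^-(t)Q^+(t')+Q^+(t)P^-(t').\end{aligned}$$
We have $P(t)^2+Q(t)^2\le4t^2$, so the second line, summed over neurons, has $\gamma_+\le4$. The two terms on the first line are exchanged by reflecting $\phi$. It therefore suffices to treat the case where all $t_{ki}\ge0$.

For $t,t'\ge0$ we have $e(t,t')=\Psi(t,t')+\Psi(t',t)$, where
$$\Psi(t,t')=\int_t^\infty\beta(p,t')\,dp,\qquad\beta(p,t')=2\int_p^{\max(p,t')}\big(1-\phi'(p)\phi'(p')\big)\,dp'.$$
Note that $0\le\beta(p,t')\le4t'\,\mathbf 1[p<t']$.

Let $m_k=\max_it_{ki}$, so that $\sum_km_k^2\le N$. Let $\Pi$ be a Poisson process on the pairs $(k,p)$ with $0<p<m_k$, with intensity $(p+m_k/N)\,dp$. The region $R_i=\{(k,p):p\le t_{ki}\}$ has mass
$$U_i=\sum_k\big(t_{ki}^2/2+t_{ki}m_k/N\big)\le3/2.$$
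Define
$$a_i=e^{U_i}\,\mathbf 1[\Pi\cap R_i=\emptyset],\qquad b_j=\sum_{(k,p)\in\Pi}\frac{\beta_k(p,t_{kj})}{p+m_k/N}.$$
The restrictions of $\Pi$ to $R_i$ and to its complement are independent, so $\mathbb E[a_ib_j]=\sum_k\Psi_k(t_{ki},t_{kj})$. Moreover $\mathbb Ea_i^2\le e^{3/2}$, $\mathbb Eb_j\le4$, and
$$\operatorname{Var}b_j\le\sum_k16t_{kj}^2\int_0^{m_k}\frac{dp}{p+m_k/N}\le16\log(N+1).$$
By (G2), the loss of the layer has $\gamma_+\le C\sqrt{\log N}$. Summing over layers finishes the proof. ∎

### B.2 Proof of Proposition 4

For a symmetric matrix $K$, let $D(K)_{ij}=K_{ii}+K_{jj}-2K_{ij}$. Call $K$ *reachable* at depth $\ell$ if $K=Z^TZ$, where the columns of $Z$ are the outputs on the data of a network in $\mathcal N^\sigma_\ell$. For such a $K$ we have two moves.

**(M1)** If $K'\succeq0$ satisfies $K'\preceq K$ or $D(K')=D(K)$, then every $Z'$ with Gram matrix $K'$ is an output at depth $\ell$. In the first case, $W=Z'Z^\dagger$ has norm at most one and $WZ=Z'$. In the second, the configurations are congruent, so we project onto the affine hull of the first and apply an isometry.

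**(M2)** If $\sum_kt_kt_k^T\preceq K$, then $K+\sum_k\big(\sigma(t_k)\sigma(t_k)^T-t_kt_k^T\big)$ is reachable at depth $\ell+1$. Indeed, by (M1) we may use a factorization of $K$ that has the $t_k$ among its rows. The other rows pass through $\sigma$ unchanged if we add a large bias and subtract it afterwards.

Let $\Gamma=\gamma_+(\Delta)$. If $\Gamma=0$, (M1) suffices. Otherwise take an optimal factorization $\Delta=\sum_ka_kb_k^T$, and set $P=\sum_ka_ka_k^T$ and $Q=\sum_kb_kb_k^T$. Since $\Delta$ has zero diagonal, $a_k$ and $b_k$ have disjoint supports. Let $K_X,K_Y$ be the Gram matrices of the inputs and outputs.

**First layer.** Let $w\sim N(0,I_d)$ and $b\sim N(0,1)$ be independent. Put $t_i=\langle w,x_i\rangle-b$ and $H=\mathbb E[\sigma(t)\sigma(t)^T]$. We claim that
$$H\succeq\lambda_0I,\qquad\lambda_0=c\,\delta^4/\log^2N.\tag2$$

Let $\omega^2=6\delta^{-2}\log(4N)\ge1$ and $\psi(u)=e^{\mathrm i\omega u-u^2/2}$. With $M=I+x_ix_i^T+x_jx_j^T\preceq3I$, a Gaussian integral gives
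$$\mathbb E\big[\psi(\langle w,x_i\rangle)\overline{\psi(\langle w,x_j\rangle)}\big]=(\det M)^{-1/2}\exp\Big(-\frac{\omega^2}2(x_i-x_j)^TM^{-1}(x_i-x_j)\Big).$$
These numbers are at least $3^{-1/2}$ for $i=j$ and at most $1/(4N)$ otherwise. The matrix they form is therefore $\succeq I/4$.

The integral $\int\sigma(u-b)\psi''(b)\,db$ equals $\psi(u)$ for ReLU and $2\psi(u)$ for abs. With $\varphi$ the standard normal density, Cauchy–Schwarz gives, for all $v\in\mathbb R^N$,
$$\frac{|v|^2}4\le\mathbb E\Big|\sum_iv_i\psi(\langle w,x_i\rangle)\Big|^2\le v^THv\int\frac{|\psi''|^2}{\varphi}.$$
Since $|\psi''(b)|\le(\omega^2+b^2+1)e^{-b^2/2}$, the last integral is at most $C\omega^4$. This proves (2).

The pair $(I_d,H)$ is the expectation of $(ww^T,\sigma(t)\sigma(t)^T)$. It is therefore a finite convex combination of values of this pair, say with weights $p_k$ and parameters $(w_k,\tilde b_k)$. Use the neurons $\sqrt{\theta p_k}(\langle w_k,x\rangle-\tilde b_k)$, and pass $\sqrt{1-\theta}\,x$ through linearly. The weight matrix is an isometry. By (2) and (M1), the matrix $(1-\theta)K_X+\theta\lambda_0I$ is reachable at depth one.

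**Second layer.** Set $\nu=\theta\lambda_0/(8\Gamma)$. Apply (M2) to the vectors $t=2\sqrt\nu\,2^{-N/2}\,\zeta\odot v$, where $\zeta$ ranges over $\{\pm1\}^N$ and $v$ over all the $a_k$ and $b_k$. This is allowed because
$$\sum tt^T=4\nu\,\mathrm{diag}(P+Q)\preceq\theta\lambda_0I.$$
The average of $\sigma(\zeta\odot v)$ over $\zeta$ is $v/2$ for ReLU and $v$ for abs. Hence $\sum\sigma(t)\sigma(t)^T\succeq\nu(P+Q)$, and $(1-\theta)K_X+\nu(P+Q)$ is reachable at depth two.

**Remaining layers.** We show by induction on $j\le n$ that
$$K_j=(1-\theta)\Big[\Big(1-\frac jn\Big)K_X+\frac jnK_Y\Big]+\nu P+\nu_jQ$$
is reachable at depth $2+j$, with $\nu_0=\nu$ and with $n,\nu_j$ specified below.

Take $t_k=\sqrt{\nu/2}\,(a_k-hb_k)$ for some $h>0$. Then $\sum_kt_kt_k^T\preceq\nu P+\nu h^2Q$, so (M2) applies whenever $\nu_j\ge\nu h^2$. Because the supports are disjoint, it adds to $K_j$ the matrix
$$2\nu h\,\Delta\quad\text{for abs},\qquad\nu h\,\Delta-\tfrac12\nu h^2Q\quad\text{for ReLU}.$$
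Choose the parameters as follows.

- For abs: $n=\lceil1/\nu\rceil$, $h=\frac{1-\theta}{4\nu n}$ and $\nu_j=\nu$. Here $h\le1$.
- For ReLU: $n=\lceil1/\nu^2\rceil$, $h=\frac{1-\theta}{2\nu n}$ and $\nu_j=\nu(1-jh^2/2)$. Here $nh^2\le\frac14$.

In both cases $\nu_j\ge\nu h^2$ for all $j\le n$. Since $D(\Delta)=-2\Delta$ and $D(K_Y-K_X)=-\Delta$, the new matrix has the same squared distances as $K_{j+1}$. By (M1), $K_{j+1}$ is reachable.

Finally $K_n\succeq(1-\theta)K_Y$, so (M1) gives the required outputs. The depth is $2+n$, and we take $A=1/\nu$. ∎

## C Factorization for Lipschitz Data

By Kirszbraun's theorem, there is a 1-Lipschitz $f:\mathbb R^d\to\mathbb R^m$ with $f(x_i)=y_i$. Let $E_\lambda$ be the matrix with entries $e^{-\lambda|x_i-x_j|^2}$.

### C.1 One scale

**Lemma 11.** *For $\lambda>0$ and $q\ge1$,*
$$\gamma_+\Big(E_\lambda\odot\Big(\Delta+\frac d{2q\lambda}J\Big)\Big)\le96\,q^{d/2}\Big(1+\frac d\lambda\Big).$$

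*Proof.* By lower semicontinuity we may assume $q>1$. For $w\in\mathbb R^d$, put
$$p_i=y_i-f(w),\qquad e_i=|x_i-w|^2-|p_i|^2\ge0.$$
Two applications of the parallelogram law give
$$S^w_{ij}:=\Delta_{ij}+4\Big|w-\frac{x_i+x_j}2\Big|^2=2e_i+2e_j+|p_i+p_j|^2.$$
Both $e_i$ and $|p_i|^2$ are at most $(1+|w|)^2$. By (G2) and Lemma 10, $\gamma_+(S^w)\le12(1+|w|)^2$.

Let $\alpha=2q\lambda$ and $\beta=q\lambda/(q-1)$, so that $2/\alpha+1/\beta=1/\lambda$. For $u,u'\in\mathbb R^d$, set $w=(u+u')/2$ and
$$a_i=e^{-\alpha|x_i-u|^2-\frac\beta2|u-u'|^2},\qquad b_j=e^{-\alpha|x_j-u'|^2-\frac\beta2|u-u'|^2}.$$
With $Z=\pi^d(\alpha^2+2\alpha\beta)^{-d/2}$, integration over $(u,u')$ gives
$$\iint a_ib_j=Z\,(E_\lambda)_{ij},\qquad\iint a_i^2=\iint b_j^2=\pi^d(2\alpha\beta)^{-d/2}=Zq^{d/2}.$$

Under the density proportional to $a_ib_j$, the point $w$ is Gaussian with mean $(x_i+x_j)/2$ and covariance $I/(4\alpha)$. Therefore
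$$\frac1Z\iint a_i\,S^w_{ij}\,b_j=(E_\lambda)_{ij}\Big(\Delta_{ij}+\frac d{2q\lambda}\Big).$$

Under the density proportional to $a_i^2$, we have $\mathbb E|w-x_i|^2=d\big(\frac1{4\alpha}+\frac1{8\beta}\big)=\frac d{8\lambda}$. Hence $\mathbb E(1+|w|)^2\le8+\frac d{4\lambda}$. The same holds for $b_j^2$, and (G4) gives the claim. ∎

### C.2 Proof of Proposition 5

Set $q=\max(1,1/s)$ and $k=4+\lfloor d/\max(1,s)\rfloor$, so that $d/(qk)\le s$. Define
$$\chi(v)=e^{-v}(1-e^{-v}),\qquad I_r=\int_0^\infty\chi(v)^kv^{-r}\,dv\quad(r=1,2).$$
Since $\chi\ge\frac15$ on $[\frac12,1]$, we have $I_1\ge\frac125^{-k}$. Also $\chi'/\chi=\frac1{e^v-1}-1\ge\frac1v-\frac32$. Integration by parts gives
$$I_2=k\int_0^\infty\chi^k\,\frac{\chi'}\chi\,\frac{dv}v\ge k\Big(I_2-\frac32I_1\Big).$$
As $k\ge4$, it follows that $I_2\le2I_1$.

For $t>0$, let
$$S_t=(J-E_t)^{\odot k}\odot E_{kt}\odot\Big(\Delta+\frac d{2qkt}J\Big).$$
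Its diagonal vanishes. In each off-diagonal entry, substitute $v=t|x_i-x_j|^2$. This yields the exact identity
$$\frac1{I_1}\int_0^\infty S_t\,\frac{dt}t=\Delta+s'D_X,\qquad s'=\frac{d\,I_2}{2qk\,I_1}\le s.\tag3$$

The matrix $E_t$ is the Gram matrix of unit vectors, whose squared distances form $2(J-E_t)$. These squared distances are at most $8t$. Lemma 10, centred either at the origin or at one of the vectors, gives $\gamma_+(J-E_t)\le4\min(1,8t)$. By (G3) and Lemma 11,
$$\gamma_+(S_t)\le96\cdot4^kq^{d/2}\min(1,8t)^2\Big(1+\frac d{kt}\Big)\le Cd\,4^kq^{d/2}\min(1,t).$$
We use this bound for $t\le T$, noting that $T>1$.

For $t\ge T$, (G2) gives $\gamma_+(S_t)\le\sqrt N(4+d)e^{-t\delta^2}$. The integral of this bound against $dt/t$ over $[T,\infty)$ is at most $4+d$. By (3) and (G4),
$$\gamma_+(\Delta+s'D_X)\le Cd\,(1+\log T)\,20^kq^{d/2}.$$
Add $(s-s')D_X$, whose $\gamma_+$ is at most $8s$, and divide by $1+s$. This proves the first claim.

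The second claim follows from $1/\max(1,s)\le\log_2(1+1/s)$ and $\log_220+\frac12<5$. ∎

## D The Lower Bounds

### D.1 A sampling lemma

Let $(\omega,\omega')$ have a joint law $\pi$ with both marginals equal to $\mu$. Suppose that $L^2(\mu)$ has an orthonormal basis $(\phi_k)$ with $\phi_0=1$ and
$$\mathbb E_\pi[\phi_k(\omega)\phi_l(\omega')]=\lambda_k\mathbf 1[k=l].$$
Let $\mathcal T\phi_k=\lambda_k\phi_k$. Then $\|\mathcal T\|\le1$, $\mathcal T1=1$, and $\langle a,\mathcal Tb\rangle\ge0$ whenever $a,b\ge0$.

Let $V$ be spanned by $M$ of the basis functions, including $\phi_0$, whose squares sum to $M$ at every point. For a sample $\omega_1,\dots,\omega_N$, write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical $L^2$ product and norm. For $0<\eta\le1$, call the sample *$\eta$-good* if
$$\big|\,\|p^+\|_N^2-\|p^+\|^2\,\big|\le\eta^2\qquad\text{for all }p\in V\text{ with }\|p\|\le1.$$

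An i.i.d. sample of size $N\ge2^{12}M^2\eta^{-4}$ is $\eta$-good with probability at least $7/8$. To see this, note that the unit ball of $V$ is uniformly bounded by $\sqrt M$ and has Rademacher complexity at most $\sqrt{M/N}$. The function $(t^+)^2$ is $2\sqrt M$-Lipschitz on this range. Symmetrization and the contraction inequality bound the expected supremum of the deviation by $8M/\sqrt N$, and Markov's inequality applies.

**Lemma 12.** *Suppose that $|\lambda_k|\le\eta$ whenever $\phi_k\notin V$. Let $\xi,\xi'$ be maps into the unit sphere of $\mathbb R^d$ whose coordinates belong to $V$. Let $(\omega_i)$ and $(\omega'_j)$ be $\eta$-good samples of size $N$, and set $x_i=\xi(\omega_i)$ and $x_j'=\xi'(\omega_j')$. Then every scalar $g\in\mathcal N_L^*$ satisfies*
$$\mathrm{gap}(g)^2\le\mathbb E_\pi|\xi(\omega)-\xi'(\omega')|^2+C(L+1)\,\eta\sqrt{\log2N}.$$

*Proof.* For a function $a$ on either sample, define $\hat a\in V$ by $\langle\hat a,p\rangle=\langle a,p\rangle_N$ for all $p\in V$. Goodness, applied to $p$ and $-p$, gives $|\|p\|_N^2-\|p\|^2|\le2\eta^2\|p\|^2$. Consequently,
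$$\|\hat a\|\le2\|a\|_N,\qquad\|\hat p-p\|\le2\eta^2\|p\|\quad(p\in V).\tag4$$
Define a linear functional on $N\times N$ matrices by $\Lambda(ab^T)=\langle\hat a,\mathcal T\hat b\rangle$, where $a$ is a function on the first sample and $b$ on the second.

**Step 1: $\Lambda$ is almost nonnegative.** Let $\mathcal C$ be the orthogonal projection onto $V$ of $\{\tilde a\in L^2(\mu):\tilde a\ge0,\ \|\tilde a\|\le1\}$. It is compact and convex, with support function $p\mapsto\|p^+\|$. If $a\ge0$ and $\|a\|_N\le1$, then
$$\operatorname{dist}(\hat a,\mathcal C)=\sup_{p\in V,\ \|p\|\le1}\big(\langle a,p\rangle_N-\|p^+\|\big)\le\sup_{p\in V,\ \|p\|\le1}\big(\|p^+\|_N-\|p^+\|\big)\le\eta.$$

Given two such functions $a,b$, choose $\tilde a,\tilde b$ whose projections attain these distances. Replacing $\hat a,\hat b$ by those projections changes $\langle\hat a,\mathcal T\hat b\rangle$ by at most $3\eta$. Removing the projections changes it by at most $\eta$. Thus $\Lambda(ab^T)\ge\langle\tilde a,\mathcal T\tilde b\rangle-4\eta\ge-4\eta$. By homogeneity and Cauchy–Schwarz, every nonnegative matrix $S$ satisfies
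$$\Lambda(S)\ge-4\eta\,\gamma_+(S).\tag5$$

**Step 2: application to the slack.** Let $G=\mathrm{gap}(g)$. Let $u_i$ and $v_j$ be the values $g(x_i)$ and $g(x_j')$, each centred by the mean of its own family. Then $|G|,|u_i|,|v_j|\le2$. Consider
$$\begin{aligned}S_{ij}&=|x_i-x_j'|^2-(g(x_i)-g(x_j'))^2+(u_i-v_j)^2\\&=2-2\langle x_i,x_j'\rangle-G^2-2G(u_i-v_j).\end{aligned}$$
By the first expression, Proposition 3 on all $2N$ points, and Lemma 10,
$$\gamma_+(S)\le C(L+1)\sqrt{\log2N}.$$

We evaluate $\Lambda$ on the second expression. By (4), $\Lambda(pp'^T)=\langle p,\mathcal Tp'\rangle+O(\eta\|p\|\|p'\|)$ for $p,p'\in V$. Apply this to the constant function and to the coordinates of $\xi,\xi'$, for which $\sum_l\|\xi_l\|\|\xi_l'\|\le1$. Since $\langle\hat u,1\rangle=0$, we also have $\Lambda(u\mathbf 1^T)=\langle\hat u,\mathcal T(\hat1-1)\rangle=O(\eta)$, and likewise for $v$. Hence
$$\Lambda(S)=\mathbb E_\pi|\xi(\omega)-\xi'(\omega')|^2-G^2+O(\eta).$$
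Together with (5), this proves the lemma. ∎

### D.2 Proof of Proposition 6

Let $\mu$ be uniform on $\{\pm1\}^d$, and let $\xi(\omega)=\xi'(\omega)=\omega/\sqrt d$. Choose $\beta\in(0,1)$ with $2\beta\log(4e/\beta)\le\alpha^2/8$, and assume $\beta d\ge1$. Let $V$ be spanned by the Walsh characters of degree at most $\beta d$, so that $M\le(e/\beta)^{\beta d}$.

Draw two independent samples of size
$$N=\big\lceil2^{12}(4e/\beta)^{2\beta d}\big\rceil\le2^{13}e^{\alpha^2d/8}.$$
With probability at least $3/4$, both are $2^{-\beta d}$-good. By Hoeffding's inequality, the probability that some $\langle x_i,x_j'\rangle$ exceeds $\alpha$ is at most $N^2e^{-\alpha^2d/2}$, which tends to zero. For large $d$ we can thus fix good samples at distance at least $\sqrt{2-2\alpha}$.

For $0<\tau\le\frac12$, let $\pi$ couple the coordinates independently with correlation $1-\tau$. A character of degree $r$ has eigenvalue $(1-\tau)^r$. Lemma 12 applies with $\eta=(1-\tau)^{\beta d}\ge2^{-\beta d}$ and gives
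$$\mathrm{gap}(g)^2\le2\tau+C(L+1)\sqrt d\,e^{-\beta\tau d}.$$
Take $\tau=2\log(d(L+1))/(\beta d)$. If this exceeds $\frac12$, the claim follows instead from $|\mathrm{gap}(g)|\le2$. ∎

### D.3 Proof of Proposition 7

Let $n=\lfloor d/10\rfloor$, and let $\mu$ be uniform on $(\mathbb S^3)^n$. Identify the symmetric $4\times4$ matrices, with the Frobenius norm, with $\mathbb R^{10}$. For $\omega=(u_1,\dots,u_n)$, set
$$\xi(\omega)=n^{-1/2}(u_1u_1^T,\dots,u_nu_n^T),\qquad\xi'=-\xi,$$
padded with zeros to dimension $d$. Then
$$|\xi(\omega)-\xi'(\omega')|^2=2+\frac2n\sum_l\langle u_l,u_l'\rangle^2.\tag6$$
Under $\pi$, let the pairs $(u_l,u_l')$ be independent uniform orthonormal pairs. Then (6) equals $2$.

The spherical harmonics of degree $r$ on $\mathbb S^3$ form a space of dimension $(r+1)^2$. Averaging over the orthogonal equator multiplies them by $\sin\big((r+1)\pi/2\big)/(r+1)$, by the Funk–Hecke formula. Taking tensor products,
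$$\sum_k\lambda_k^4\le\Big(\sum_{r\ge0}(r+1)^{-2}\Big)^n\le2^n.$$

Set $\eta=h^{n/96}$, which is less than $\frac13$ for suitable $h_0,d_0$. Let $V$ be spanned by the basis functions with $|\lambda_k|>\eta$, so that $M\le2^n\eta^{-4}$. The space $V$ is a sum of full tensor products of harmonic spaces. By the addition theorem, the squares of its basis functions sum to $M$. It contains the coordinates of $\xi$, which involve only degrees $0$ and $2$ in a single factor, with eigenvalues $1$ and $-\frac13$.

Draw two independent samples of size $N=\lceil2^{12}4^n\eta^{-12}\rceil$. Both are $\eta$-good with probability at least $3/4$.

The inner product of two independent uniform points of $\mathbb S^3$ has density $\frac2\pi\sqrt{1-t^2}\le1$. For independent $\omega,\omega'$, the probability that (6) is below $2+2h$ is therefore at most the volume of an $n$-dimensional ball of radius $\sqrt{nh}$. This volume is at most $(2\pi eh)^{n/2}$. The union bound over all pairs is
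$$N^2(2\pi eh)^{n/2}\le2^{26}\big(16\sqrt{2\pi e}\,h^{1/4}\big)^n<\tfrac12$$
for small $h_0$ and large $d_0$.

Fix good samples at distance at least $\sqrt{2+2h}$. Lemma 12 gives
$$\mathrm{gap}(g)^2\le2+C(L+1)\,h^{n/96}\sqrt{n\log(1/h)}\le2+(L+1)\,h^{n/100},$$
where the last step holds once $n\log(1/h)$ exceeds an absolute constant. Finally, $n\ge d/20$. ∎

## E Proof of Theorem 1 and Its Corollaries

**Upper bounds.** The required depth is nonincreasing in $\kappa$, and $(1+1/s)^{20d}\le e^{20}$ when $\kappa^2=d+1$. We may therefore assume $\kappa^2\le d+1$. We may also assume $f(0)=0$.

Take a maximal $\delta$-separated subset $(x_i)$ of $B^d$ with $\delta=\varepsilon/(4\kappa)$. It is a $\delta$-net with $N\le(3/\delta)^d$ points. Set
$$y_i=\frac{f(x_i)}{\sqrt{1+s/2}},\qquad\theta=\frac{s/2}{1+s}\ge\frac\varepsilon3.$$
Proposition 5, applied to the values $f(x_i)$ with parameter $s/2$, gives
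$$\gamma_+(D_X-D_Y)\le Cd(1+\log T)(1+2/s)^{5d}\le Cd(1+\log T)(1+1/s)^{10d}.$$
Proposition 4 then provides a network of the claimed depth with outputs $f(x_i)/\sqrt{1+s}$.

Since $\kappa^2/(1-\varepsilon/2)^2\ge\kappa^2(1+\varepsilon)\ge1+s$, we can shrink the last layer to obtain $\kappa g(x_i)=(1-\varepsilon/2)f(x_i)$. On the whole ball,
$$|f-\kappa g|\le\varepsilon/2+(1+\kappa)\delta\le\varepsilon.$$

For $\kappa=1$, the first bound of Proposition 5 is $O_d(\varepsilon^{-d/2}\log(1/\varepsilon))$. The factor $\log^2N/(\theta\delta^4)$ is $O_d(\varepsilon^{-5}\log^2(1/\varepsilon))$. Their product gives the last statement of the theorem.

**Lower bound.** It suffices to treat $m=1$. Given two families at distance at least $r$, assign them the values $\pm r/2$ and extend to a 1-Lipschitz function $f$. If $\sup|f-\kappa g|\le\varepsilon$, then
$$\kappa\,\mathrm{gap}(g)\ge r-2\varepsilon.\tag7$$
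Let $s_0=\min(h_0/6,1/36)$.

Suppose first that $s\le s_0$, and use Proposition 7 with $h=6s$. Since $\varepsilon\le s$ and $\kappa^2\le1+s$, inequality (7) gives
$$\mathrm{gap}(g)^2\ge\frac{2+2h-8s}{1+s}\ge2+s.$$
Hence $L+1\ge s(6s)^{-d/2000}\ge s^{1-d/4000}\ge(1+1/s)^{cd}$ for large $d$.

For any $s$, Proposition 6 with $\alpha=\frac14$ and inequality (7) give $\kappa\,\mathrm{gap}(g)\ge\sqrt{3/2}-1>\frac15$. It follows that
$$\log(d(L+1))\ge cd/\kappa^2.\tag8$$
If $s\ge s_0$, then $1/\kappa^2\ge1/(1+s)\ge c/s\ge c\log(1+1/s)$. So (8) covers the remaining case. ∎

**Proof of Corollary 8.** Choose the constant so that the polynomial factor in Theorem 1 is at most $\sqrt L$. If $\kappa^2=1+40d/\log L$, then $(1+1/s)^{20d}\le e^{20d/s}\le\sqrt L$, so depth $L$ suffices. Conversely, $L\ge d$, so (8) gives $\kappa^2\ge cd/\log L$. Together with $\kappa\ge1$, this is the lower bound. ∎

**Proof of Corollary 9.** Proposition 6 and (7) give $\liminf_dE(d,L_d)\ge\frac12\sqrt{2-2\alpha}$ for every $\alpha\in(0,1)$. Since $E(d,L)\le E(d,0)$, it remains to bound the error of affine functions.

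For a fixed slope $w$, the best constant term leaves half the oscillation of $f-\langle w,\cdot\rangle$. By the minimax theorem, the best error over $|w|\le1$ is
$$\frac12\max_{X,X'}\Big(\mathbb E[f(X)-f(X')]-|\mathbb EX-\mathbb EX'|\Big),$$
where $X,X'$ range over independent random points of $B^d$. Each has total variance at most one. Therefore
$$\mathbb E[f(X)-f(X')]\le\mathbb E|X-X'|\le|\mathbb EX-\mathbb EX'|+\sqrt2,$$
and the error is at most $1/\sqrt2$. ∎
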